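# How Many Sub-Predictors? Sharp Worst-Case Limits for Predictors Built from Copies of the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how much input delay $h$ can be compensated by $N$ copies of a plant model, in the worst case over a Lipschitz class. The copies run ahead of the plant by constant leads and give the only access to the inputs that have not yet reached it. Their interconnection is an arbitrary causal system, and a delay-free observer is not counted.

For triangular systems of order $n$ with any number of outputs, we give a variational formula for the critical Lipschitz constant $\gamma$. It equals $\pi N/(2h)$ when the state is measured and lies within $1$ of this value for every $n$. Below it, an explicit chain converges. Above it, every such predictor fails on a bilinear plant with sufficiently many outputs. With one output, and models that need not be affine in the input, the required $N$ still grows linearly with $\gamma h$.

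When the state is measured with noise and $\gamma h<\pi N/2$, the least $\mathcal L_2$ gain that can be guaranteed uniformly in the dimension is $\tan^N(\frac\pi4+\frac{\gamma h}{2N})$, up to the factor $(1-\frac{2\gamma h}{\pi N})^{-1}$. Coming within a fixed factor of $e^{\gamma h}$ therefore takes a number of copies of order $(\gamma h)^{3/2}$.

## 1 Introduction

An input delay can be compensated by feeding the controller with a forecast of the state. For nonlinear plants the forecast has no closed form, and a common way to produce it is to run a copy of the model ahead of the plant. The copy can only be corrected with old information, so the correction fails when the delay is long. The usual remedy is a chain of sub-predictors, each covering a fraction of the delay (Germani et al., 2002; Ahmed-Ali et al., 2012; Najafi et al., 2013).

The cost of this remedy is the number $N$ of copies, and several sufficient conditions on $N$ are available. For a measured state, a Lipschitz constant $\gamma$ and a delay $h$, the small-gain design of Ahmed-Ali et al. (2013) requires $N>\gamma h$. The pointwise-delay design of Yu and Lin (2026), which also covers state delays, requires $N>\gamma^2h$.

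For uniformly observable systems, Rojas-Ricca et al. (2023) improve the trade-off between delay and gain margin of high-gain chains by assigning a dominant multiple root. Their computations suggest that the required $N$ still grows exponentially with the order of the system. Each of these results concerns one architecture. They leave open whether a different way of connecting the copies could do much better.

The purpose of this article is to find the best trade-off over all ways of connecting the copies, including nonlinear, time-varying and infinite-dimensional ones. We only require that the inputs still in transit be read through $N$ copies with constant leads. There are three results.

- Theorem 1 gives the exact gain margin, at every exponential rate, for the triangular class with an arbitrary number of outputs. For a measured state, the threshold is $\gamma h=\pi N/2$. The converse uses a number of outputs proportional to $N$.
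- Theorem 2 shows that linear growth in $\gamma h$ is unavoidable even with one output, if the model may be non-affine in the input.
- Theorem 3 determines the best dimension-independent noise amplification for a measured state, up to an explicit factor that tends to one with $\gamma h/N$. The design behind it is not a cascade: each copy is also corrected by the copies ahead of it.

To our knowledge, these are the first lower bounds on the number of sub-predictors that do not depend on the architecture. They are close in spirit to the limits of feedback found by Xie and Guo (2000).

Several tools are borrowed. The optimality of a finite-horizon norm in linear $H_\infty$ problems with dead time is classical (Zhou and Khargonekar, 1987; Mirkin, 2003). Our converse combines the resisting oracles of Nemirovski and Yudin (1983) with a separation argument in the style of Megretski and Treil (1993). The difficulty is that the copies probe the model continuously and adaptively, while the Lipschitz bound must hold at every instant.

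Section 2 defines the class of predictors and the critical gain. Section 3 presents the optimal chain and the converse results. Section 4 compares the trade-offs and treats measurement noise. An example is given in Section 5. Apart from that of the main result, proofs are in the Appendix.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\|\cdot\|$ for the operator norm, and $\|f\|_T$ for the norm in $\mathcal L_2[0,T]$. The space $H^1$ consists of the absolutely continuous functions that are square integrable together with their derivative. The matrix $P_i\in\mathbb R^{n\times n}$ projects onto the first $i$ coordinates. We use Wirtinger's inequality: if $\psi(0)=0$, then $\|\dot\psi\|_g\ge\frac{\pi}{2g}\|\psi\|_g$, with equality for $\psi(s)=\sin\frac{\pi s}{2g}$.

### 2.2 Problem statement

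Consider the system

$$\dot x(t)=Ax(t)+\varphi(x(t),u(t-h)),\qquad y(t)=Cx(t), \tag{1}$$

with $h>0$. The state is an $n\times p$ matrix with rows $x_1,\dots,x_n$, the matrix $A$ is the $n\times n$ upper shift, and $C=[1,0,\dots,0]$. There are thus $p$ outputs. Inputs are locally bounded Borel functions from $[-h,\infty)$ to a subset $U$ of a Euclidean space.

**Assumption 1.** The map $\varphi$ is continuous and triangular, that is, its $i$th row depends only on $x_1,\dots,x_i$ and $u$. It is globally Lipschitz in $x$ with constant $\gamma>0$, uniformly in $u$.

For $p=1$, this class contains the uniformly observable form studied by Rojas-Ricca et al. (2023). For $n=1$, it consists of all globally Lipschitz systems with measured state.

One member plays a special role. In the *bilinear model*, $U$ is the set of triangular linear maps of $\mathbb R^{n\times p}$ with norm at most $\gamma$, and $\varphi(x,u)=ux$. This model is smooth and control-affine, and its inputs are bounded.

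A copy of the model with *lead* $\theta_j$ receives a signal $z^j$ and returns

$$v^j(t)=\varphi\big(z^j(t),u(t-h+\theta_j)\big). \tag{2}$$

**Definition 1.** An *$N$-copy predictor* for $\varphi$ consists of leads $0=\theta_0\le\theta_1\le\dots\le\theta_N=h$ and a rule. The rule assigns Borel signals $z^1,\dots,z^N,\hat x$ on $[0,\infty)$ to each input $u$ and each locally square-integrable Borel measurement $y$. It must have the following property. Suppose that $\bar y=y$ on $[0,t]$, that $\bar u=u$ on $[-h,t-h]$, and that

$$\varphi\big(z^j(s),\bar u(s-h+\theta_j)\big)=v^j(s),\qquad 0\le s\le t,\quad 1\le j\le N.$$

Then the signals assigned to $(\bar u,\bar y)$ and to $(u,y)$ agree on $[0,t]$.

In words, the predictor knows $\varphi$, the past measurements and the inputs that have already reached the plant. It learns about the remaining inputs only through (2). The condition $\theta_N=h$ says that the current input is used. A delay-free observer needs only past inputs and is not counted in $N$.

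Any causal interconnection of the copies with unique solutions satisfies Definition 1, because the signals for $(u,y)$ also solve the equations for $(\bar u,\bar y)$ up to time $t$. This includes the chain of Rojas-Ricca et al. (2023) with any gains. It excludes schemes that repeatedly integrate the model over $[t,t+h]$ faster than real time (Karafyllis and Krstic, 2017).

**Problem 1.** Find the values of $\gamma$ for which every system satisfying Assumption 1 has an $N$-copy predictor such that $\hat x(t)-x(t+h)\to0$ for all inputs and initial states.

### 2.3 Weights and the critical gain

Let $\mathcal D$ be the set of matrices $\operatorname{diag}(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n>0$. It contains the inverse dilations of high-gain theory. The second part of the next lemma is a finite-dimensional case of an interpolation result of Lance (1969).

**Lemma 1.** *(i) Under Assumption 1, $|D(\varphi(x,u)-\varphi(\bar x,u))|\le\gamma|D(x-\bar x)|$ for every $D\in\mathcal D$.*

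*(ii) If $e,w\in\mathbb R^{n\times p}$ satisfy $|P_iw|\le\gamma|P_ie|$ for all $i$, there is a triangular linear map $G$ with $\|G\|\le\gamma$ and $Ge=w$. It can be chosen as a Borel function of $(e,w)$.*

For $g>0$ and $\sigma\in\mathbb R$, put $A_\sigma=A-\sigma I$ and define the *critical gain*

$$\gamma_n^\star(g,\sigma)=\sup_{D\in\mathcal D}\ \inf_{\psi}\ \frac{\|D(\dot\psi-A_\sigma\psi)\|_g}{\|D\psi\|_g}. \tag{3}$$

The infimum is over nonzero $\psi\in H^1([0,g],\mathbb R^n)$ with $\psi(0)=0$.

**Proposition 1.** *The critical gain is $1$-Lipschitz in $\sigma$. Moreover,*

$$\gamma_1^\star(g,0)=\frac{\pi}{2g},\qquad \frac{\pi}{2g}-1\le\gamma_n^\star(g,0)\le\frac{\pi}{2g}\quad\text{for all }n.$$

From now on, $g=h/N$.

## 3 Optimal sub-predictors

### 3.1 Designing the window

Let $K$ be a smooth matrix function with $K(0)=I$, and put $\tilde K=\dot K+KA$. Integrating the derivative of $K(s)x(t+s)$ gives

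$$K(g)x(t+g)=x(t)+\int_0^g\Big[K(s)\varphi\big(x(t+s),u(t+s-h)\big)+\tilde K(s)x(t+s)\Big]ds. \tag{4}$$

The choice $K=I$ is the usual integral predictor. We use the freedom in the *window* $K$ to maximize the gain margin.

Suppose that $\gamma<\gamma_n^\star(g,\sigma)$. Choose $\kappa>\gamma$ and $D\in\mathcal D$ such that the infimum in (3) exceeds $\kappa$. Define

$$F=DA_\sigma D^{-1},\qquad H=\begin{bmatrix}F&\kappa I\\-\kappa I&-F^\top\end{bmatrix},\qquad \begin{bmatrix}W(s)&-S(s)\end{bmatrix}=\begin{bmatrix}I&0\end{bmatrix}e^{-Hs}.$$

**Lemma 2.** *The matrix $W(r)$ is invertible for $0\le r\le g$. Let $e$ and $w$ be locally square integrable and zero for negative times, and set*

$$\mathcal R(t)=e(t)-W(g)^{-1}\int_0^g\big[W(s)w(t-g+s)-\kappa S(s)e(t-g+s)\big]ds.$$

*Then $\kappa^2\|e\|_T^2\le\|w\|_T^2+\kappa^2\|\mathcal R\|_T^2$ for all $T>0$.*

The proof uses a Lyapunov–Krasovskii functional given by the energy of a continuous lattice filter (Krein, 1955).

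We take $K(s)=e^{-\sigma s}D^{-1}W(s)D$. Since $\dot W=-WF-\kappa S$, we have $\tilde K(s)=-\kappa e^{-\sigma s}D^{-1}S(s)D$. With $\theta_j=jg$ and $v^j$ as in (2), the chain is

$$\begin{aligned}
\dot z^j(t)&=Az^j(t)+v^j(t)-\lambda\big(z^j(t)-\bar z^j(t)\big),\\
K(g)\bar z^j(t)&=z^{j-1}(t)+\int_0^g\big[K(s)v^j(t-g+s)+\tilde K(s)z^j(t-g+s)\big]ds,
\end{aligned} \tag{5}$$

for $j=1,\dots,N$, with output $\hat x=z^N$. The initial histories of $z^j$ and $v^j$ are arbitrary fixed continuous functions. For $n=1$ and $\sigma=0$, the window is $K(s)=\cos\kappa s$.

The signal $z^0$ comes from the high-gain observer of Gauthier et al. (1992),

$$\dot z^0=Az^0+\varphi(z^0,u(t-h))+\Lambda L(y-Cz^0),$$

where $A-LC$ is Hurwitz and $\Lambda=\operatorname{diag}(\ell,\dots,\ell^n)$ with $\ell\ge1$. By Lemma 1, the error $\varepsilon=\Lambda^{-1}(z^0-x)$ satisfies $|\dot\varepsilon-\ell(A-LC)\varepsilon|\le\gamma|\varepsilon|$. We can therefore fix $\ell$, independently of $p$, so that $z^0-x=O(e^{(\sigma-1)t})$.

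### 3.2 Inputs that the copies cannot see

For the converse, we refer all signals to the time at which they act on the plant:

$$\tilde u(\tau)=u(\tau-h),\qquad \tilde z^j(\tau)=z^j(\tau-\theta_j).$$

Here $z^{N+1}=\hat x$, $\theta_{N+1}=h$, and $\tilde z^j(\tau)=0$ for $\tau<\theta_j$.

**Lemma 3.** *Fix an $N$-copy predictor, an initial state, an index $0\le j_0<N$, a value $u_\circ\in U$ and times $t_k=k\epsilon$ with $\epsilon>0$. Start from $\tilde u\equiv u_\circ$. At stage $k=0,1,\dots$, redefine $\tilde u$ on $[t_k,t_{k+1})$ so that*

$$\varphi(\tilde z^j(\tau),\tilde u(\tau))=\varphi(\tilde z^j(\tau),u_\circ)\qquad\text{whenever } j_0<j\le N \text{ and }\tau\ge\theta_j, \tag{6}$$

*where the $\tilde z^j$ are those produced by the input before this stage. Then, for $j_0<j\le N+1$, these signals agree on $[0,t_k+\theta_j-\theta_{j_0})$ with those produced by the final input.*

An input that satisfies (6) can thus be built with advance knowledge of where the leading copies will be. We build it from the following pulse.

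**Lemma 4.** *If $\gamma>\gamma_n^\star(g,\sigma)$, there are $m\ge1$ and $\psi\in C^1([0,g],\mathbb R^{n\times m})$ with $\psi(0)=0$ such that $\phi=\dot\psi-A_\sigma\psi$ satisfies $\|P_i\phi\|_g<\gamma\|P_i\psi\|_g$ for $i=1,\dots,n$.*

### 3.3 The exact gain margin

**Theorem 1 (Main result).** *Let $n,N\ge1$, $g=h/N$ and $\sigma\in\mathbb R$.*

*(a) Suppose that $\gamma<\gamma_n^\star(g,\sigma)$. For every sufficiently large $\lambda$, the chain (5) satisfies*

$$\lim_{t\to\infty}e^{-\sigma t}|\hat x(t)-x(t+h)|=0$$

*for all $p$, all $\varphi$ satisfying Assumption 1, all inputs and all initial conditions.*

*(b) Suppose that $\gamma>\gamma_n^\star(g,\sigma)$. There is $c=c(n,g,\gamma,\sigma)$ such that, if $p\ge cN$, every $N$-copy predictor for the bilinear model admits an input and an initial state with*

$$\limsup_{t\to\infty}e^{-\sigma t}|\hat x(t)-x(t+h)|>0.$$

Since (3) is continuous in $\sigma$, the error decays exponentially when $\gamma<\gamma_n^\star(g,0)$. When $\gamma>\gamma_n^\star(g,0)$ and $p$ is large, it can be forced to grow exponentially along a sequence of times. This settles Problem 1 except at the critical value itself.

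*Proof of (a).* For $t\ge0$, define

$$e^j(t)=e^{-\sigma t}D\big(z^j(t)-x(t+jg)\big),\qquad w^j(t)=e^{-\sigma t}D\big(v^j(t)-\varphi(x(t+jg),u(t-h+jg))\big),$$

and extend both by zero to $t<0$. Lemma 1 gives $|w^j|\le\gamma|e^j|$.

We know that $e^0\in\mathcal L_2$. Suppose that $e^{j-1}\in\mathcal L_2$, and drop the index $j$. Subtracting (1) and (4), suitably shifted, from (5) gives

$$\dot e=Fe+w-\lambda(\mathcal R-f),$$

with $\mathcal R$ as in Lemma 2. Here $f$ is $e^{\sigma g}W(g)^{-1}e^{j-1}$ plus a bounded term, supported in $[0,g]$, that accounts for the initial histories. Hence $f\in\mathcal L_2$.

The difference $e-\mathcal R$ is a convolution of $(e,w)$ with kernels that are $C^1$ on $[0,g]$. Its derivative is therefore bounded in $\mathcal L_2[0,T]$ by a constant times $\|e\|_T$. It follows that

$$\dot{\mathcal R}=-\lambda\mathcal R+\lambda f+\chi,\qquad\|\chi\|_T\le c_1\|e\|_T,$$

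with $c_1$ independent of $\lambda$, $T$, $p$ and $\varphi$. Solving this equation and applying Lemma 2, we obtain

$$\sqrt{1-\gamma^2/\kappa^2}\,\|e\|_T\le\|\mathcal R\|_T\le\frac{|e(0)|}{\sqrt{2\lambda}}+\|f\|_T+\frac{c_1}{\lambda}\|e\|_T.$$

For $\lambda>c_1(1-\gamma^2/\kappa^2)^{-1/2}$, this gives $e\in\mathcal L_2$. Then $\dot e\in\mathcal L_2$ as well, so $e(t)\to0$. Induction on $j$ proves (a).

*Proof of (b).* Some gap satisfies $\theta_{j_0+1}-\theta_{j_0}\ge g$. We apply Lemma 3 with this $j_0$, with $u_\circ=0$, and with $\epsilon=g/M$ for an integer $M$ chosen below.

*Step 1: a train of pulses.* Take $\psi$ and $\phi$ from Lemma 4. Extend $\phi$ by zero outside $[0,g)$, and extend $\psi$ to $\mathbb R$ as the solution of $\dot\psi=A_\sigma\psi+\phi$.

From the rows of $I_p$, form $Q=\lfloor p/m\rfloor$ disjoint blocks of size $m\times p$. We shall select blocks $E_l$ for $l>-M$, any $M$ consecutive ones being distinct. For $\tau\ge0$, put $I(\tau)=\{l\in\mathbb Z:\tau-g<t_l\le\tau\}$ and

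$$w(\tau)=\sum_{l\in I(\tau)}\phi(\tau-t_l)E_l,\qquad a(\tau)=\sum_{l\in I(\tau)}\psi(\tau-t_l)E_l.$$

The terms of each sum occupy disjoint columns. Thus $\epsilon|P_iw(\tau)|^2$ and $\epsilon|P_ia(\tau)|^2$ are Riemann sums for $\|P_i\phi\|_g^2$ and $\|P_i\psi\|_g^2$, and they converge uniformly in $\tau$ as $M\to\infty$. We can therefore fix $M$, and then $\delta,R>0$, such that

$$|P_iw(\tau)|\le\gamma\big(|P_ia(\tau)|-2\delta\big),\qquad\delta\le|w(\tau)|\le R,\qquad|a(\tau)|\le R \tag{7}$$

for all $i$ and $\tau$. These constants depend only on $n,g,\gamma,\sigma$.

*Step 2: the intended state.* The pulses will be switched off on a Borel set $B\subset[0,\infty)$. Define

$$\xi(\tau)=\sum_{l>-M}\psi(\tau-t_l)E_l-\int_{B\cap[0,\tau]}e^{A_\sigma(\tau-s)}w(s)\,ds.$$

Almost everywhere, $\dot\xi=A_\sigma\xi+w$ off $B$ and $\dot\xi=A_\sigma\xi$ on $B$.

Write $\xi=a+b-r$. The old part $b(\tau)$ collects the terms with $t_l\le\tau-g$ or $s\le\tau-g$, and $r(\tau)$ is the integral over $B\cap(\tau-g,\tau]$. Let $\Pi(\tau)$ be the orthogonal projector of $\mathbb R^p$ onto the span of the rows of $b(\tau)$ and of $\tilde z^j(\tau)$, $j_0<j\le N+1$. It is a Borel function of $\tau$, of rank at most $n(N+2)$. We set

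$$B=\{\tau\ge0:\ |a(\tau)\Pi(\tau)|>\delta\}.$$

The next two steps construct these objects recursively.

*Step 3: choosing the blocks.* Choose distinct blocks $E_l$ for $-M<l<0$. This determines $x(0):=\xi(0)$. If $l<0$ and $l\in I(\tau)$, then $\tau<g$. In that case the signals $\tilde z^j(\tau)$, $j>j_0$, vanish, and $b(\tau)$ involves only earlier blocks. Hence $E_l\Pi(\tau)=0$.

At the start of stage $k\ge0$, we know the blocks with $l<k$ and the set $B\cap[0,t_k)$. These determine $b$ on $[0,t_k+g)$. By Lemma 3, the final value of $\Pi$ is known on the same interval.

The sum of $|E\Pi(\tau)|^2$ over all blocks $E$ is at most the rank of $\Pi(\tau)$. We can thus choose $E_k$, different from the preceding $M-1$ blocks, with

$$\int_{t_k}^{t_k+g}|E_k\Pi(\tau)|^2d\tau\le\vartheta:=\frac{gn(N+2)}{Q-M}.$$

This determines $a$, $w$, $B$ and $\xi$ on $[t_k,t_{k+1})$.

By the Cauchy–Schwarz inequality, $|a\Pi|^2\le R^2\sum_{l\in I(\tau)}|E_l\Pi|^2$. At most $2M$ indices occur during an interval $(\tau-g,\tau]$, so the part of $B$ in this interval has measure at most $2MR^2\vartheta/\delta^2$. If $p\ge cN$ with $c$ large, this measure is at most $g/2$, and it is small enough to give $|r(\tau)|\le\delta$.

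*Step 4: choosing the input.* Let $\tau\in[t_k,t_{k+1})$. If $\tau\in B$, set $\tilde u(\tau)=0$. Otherwise, since $b(I-\Pi)=0$,

$$|\xi(I-\Pi)-a|\le|a\Pi|+|r|\le2\delta.$$

By (7), $|P_iw|\le\gamma|P_i\,\xi(I-\Pi)|$ for all $i$. Lemma 1 provides a triangular map $G$, of norm at most $\gamma$, that sends $\xi(I-\Pi)$ to $w$. Let $\tilde u(\tau)$ be the map $X\mapsto G\big(X(I-\Pi(\tau))\big)$.

This map belongs to $U$, sends $\xi(\tau)$ to $w(\tau)$, and annihilates $\tilde z^j(\tau)$ for all $j>j_0$. In particular, (6) holds and stage $k$ is complete.

The solution of (1) for the final input is $x(\tau)=e^{\sigma\tau}\xi(\tau)$. For $\tau\ge h$ outside $B$, we have

$$\delta\le|w(\tau)|=e^{-\sigma\tau}\big|\tilde u(\tau)\big(x(\tau)-\hat x(\tau-h)\big)\big|\le\gamma e^{-\sigma\tau}|x(\tau)-\hat x(\tau-h)|.$$

Such times fill at least half of every interval of length $g$ in $[h,\infty)$. ∎

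**Remark 1.** The gain $\lambda$ in (5) has no upper limit. The chain can therefore be tuned in two separate steps, as in the delay-free case: first the window, then a large $\lambda$.

### 3.4 A single output

Part (b) needs many outputs, since a few copies can identify a small matrix. For nonlinear models, the linear growth of $N$ persists with one output.

**Theorem 2.** *Let $p=1$, $n\ge1$ and $\gamma h\ge17(N+1)$. Consider the model*

$$\varphi_1(x,u)=\frac\gamma2\Big(x_1+u_1\max\{0,\,1-|x_1-u_2|\}\Big),\qquad\varphi_2=\dots=\varphi_n=0,$$

*with $U=[-1,1]\times\mathbb R$, which satisfies Assumption 1. Every $N$-copy predictor admits an input such that, for $x(0)=0$,*

$$\limsup_{t\to\infty}|\hat x(t)-x(t+h)|\ge1.$$

This model is not affine in the input, and the constant $17$ has not been optimized.

## 4 Trade-offs between delay, gain margin and noise

### 4.1 Number of copies

Theorem 1 and Proposition 1 show that $N>2(\gamma+1)h/\pi$ copies suffice for every order $n$. With many outputs, no predictor with $N<2\gamma h/\pi$ copies works for the whole class. With one output, Theorem 2 requires $N>\gamma h/17-1$.

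For $\gamma\ge1$ and large $\gamma h$, the worst-case count is therefore of order $\gamma h$, uniformly in $n$ and $p$. The growth with $n$ observed by Rojas-Ricca et al. (2023) is not inherent to the prediction problem.

A sufficient count independent of $n$ also follows by placing an observer before the full-state chain of Ahmed-Ali et al. (2013). Theorem 1 adds the exact value of the margin, and shows that no interconnection of the copies exceeds it.

### 4.2 Noise amplification

A chain with barely enough copies converges, but it may be very sensitive to noise. To quantify this, let $n=1$, regard $x$ as a vector in $\mathbb R^p$, and let $y=x+\eta$.

**Definition 2.** Consider a family of $N$-copy predictors with common leads, one for each $p$ and each $\varphi$ satisfying Assumption 1 with $n=1$. The family has *noise gain* $\Gamma$ if there is a constant $c$, independent of $p$ and $\varphi$, such that

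$$\|\hat x-x(\cdot+h)\|_T\le\Gamma\|\eta\|_T+c\,\omega_0 \tag{8}$$

for all $T$, $u$, $\eta$ and $x(0)$. Here $\omega_0=|x(0)|+\|\eta\|_h+\|\varphi(0,\tilde u)\|_h$ measures the start-up data.

**Theorem 3.** *Put $q=2\gamma h/(\pi N)$. If $q\ge1$, no family has a finite noise gain. If $q<1$, put*

$$\rho=\tan\Big(\frac\pi4+\frac{\gamma h}{2N}\Big).$$

*Then every noise gain satisfies $\Gamma\ge\rho^N$, and the predictor (10) below has noise gain $\rho^N/(1-q)$.*

To describe the predictor, rescale time so that $\gamma=1$. Define

$$X_N=0,\qquad X_{j-1}=\rho^2X_j+\frac{g}{(1-q)^2},\qquad c_j=\rho X_j+\frac{q}{1-q}\quad(1\le j\le N),$$

and put $c_0=X_0$, $R_0=1+2X_0$ and $\alpha=R_0(1-q)^2/\rho^{2N}$. Since $g>q$, we have $c_0>c_1>\dots>c_N>0$.

Take $\theta_j=jg$ and define $v^j$ by (2) for $j=0,\dots,N$. All signals are zero at negative times. Let $I_0=(-\infty,0]$ and $I_j=((j-1)g,jg]$. Let $\xi_t$ minimize, over $H^1(-\infty,h)$, the functional

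$$\begin{aligned}
J_t(\xi)={}&\sum_{j=0}^Nc_j\int_{I_j}\Big(|\dot\xi(s)-v^j(t+s-jg)|^2-|\xi(s)-z^j(t+s-jg)|^2\Big)ds\\
&+R_0\int_{-\infty}^0|\xi(s)-y(t+s)|^2ds-\alpha\int_{-\infty}^h|\xi(s)-z^N(t+s-h)|^2ds.
\end{aligned} \tag{9}$$

The predictor is

$$\hat x(t)=z^N(t)=\xi_t(h),\qquad z^j(t)=\frac{c_{j+1}}{c_j}z^{j+1}(t-g)+\Big(1-\frac{c_{j+1}}{c_j}\Big)\xi_t(jg),\quad0\le j<N. \tag{10}$$

The minimizer is the output of a fixed linear filter, so no optimization is needed on line. Indefinite costs of this kind are familiar from $H_\infty$ estimation (Hassibi et al., 1999). The averaging in (10), which recalls the iteration of Halpern (1967), pulls each copy toward the point where the preceding copy processed the same input value.

**Corollary 1.** *Fix $b>1$. As $\gamma h\to\infty$, the least $N$ that permits the noise gain $b\,e^{\gamma h}$ is*

$$(1+o(1))\,\frac{(\gamma h)^{3/2}}{\sqrt{6\ln b}}.$$

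For comparison, apply the integral chain $z^j(t)=z^{j-1}(t)+\int_{t-g}^tv^j$ to $\varphi=\gamma x$. It amplifies constant noise by $(1-\gamma g)^{-N}\ge\exp\big(\gamma h+\frac{(\gamma h)^2}{2N}\big)$. It therefore needs at least a number of copies of order $(\gamma h)^2$ to meet the same specification.

## 5 Illustrative example

Rojas-Ricca et al. (2023) consider the following system, adapted from Ahmed-Ali et al. (2012):

$$\dot x_1=x_2,\qquad\dot x_2=-x_1+0.5\tanh(x_1+x_2)+x_1u(t-h),\qquad y=x_1.$$

For $|u|\le0.1$, Assumption 1 holds with $\gamma=1.1$. Their margin for $n=2$ is $0.0673\,N/h$. Their criterion thus asks for five sub-predictors at $h=0.25$ and nine at $h=0.5$.

By Proposition 1, the chain (5) has margin at least $\pi N/(2h)-1$. One sub-predictor, preceded by the delay-free observer, is therefore guaranteed to converge exponentially for every $h<\pi/4.2\approx0.748$.

## 6 Conclusions

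We have found the exact gain margin of predictors built from $N$ model copies with constant leads, in the worst case over triangular systems with any number of outputs. A cascade with equal leads and a suitable window achieves every smaller Lipschitz constant. For a measured state, convergence costs about $2\gamma h/\pi$ copies, whereas dimension-independent noise amplification close to $e^{\gamma h}$ costs a number of order $(\gamma h)^{3/2}$.

These are worst-case statements, and particular plants may need fewer copies. The exact constant for a fixed small number of outputs remains open, as does convergence at the critical gain. Our designs use distributed delays, whose numerical approximation we have not studied.

## Appendix: Proofs

**Proof of Lemma 1.** (i) Triangularity gives $P_i\varphi(x,u)=P_i\varphi(P_ix,u)$. Hence $|P_i(\varphi(x,u)-\varphi(\bar x,u))|\le\gamma|P_i(x-\bar x)|$. The claim follows because $D^2$ is a nonnegative combination of the $P_i$.

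(ii) Starting at zero, lay intervals of lengths $|w_1|^2,\dots,|w_n|^2$ end to end. Do the same with lengths $\gamma^2|e_1|^2,\dots,\gamma^2|e_n|^2$. Let $m_{ik}$ be the length of the overlap of the $i$th interval of the first family with the $k$th interval of the second. The hypothesis gives

$$m_{ik}=0\ \text{ for }k>i,\qquad\sum_km_{ik}=|w_i|^2,\qquad\sum_im_{ik}\le\gamma^2|e_k|^2.$$

Omitting the terms with $m_{ik}=0$, define

$$(GX)_i=\sum_km_{ik}\frac{\langle e_k,X_k\rangle}{|e_k|^2}\,\frac{w_i}{|w_i|^2}.$$

Then $G$ is triangular and $Ge=w$. By the Cauchy–Schwarz inequality, $|(GX)_i|^2\le\sum_km_{ik}|X_k|^2/|e_k|^2$. Summing over $i$ gives $\|G\|\le\gamma$. ∎

**Proof of Proposition 1.** Each quotient in (3) is $1$-Lipschitz in $\sigma$. For the upper bound, take $\psi(s)=\sin(\frac{\pi s}{2g})\,C^\top$ and note that $AC^\top=0$. For the lower bound, take $D=I$ and use Wirtinger's inequality and $\|A\|\le1$. When $n=1$, we have $A=0$. ∎

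**Proof of Lemma 2.** By the choice of $D$, we have $\|\dot\psi-F\psi\|_g>\kappa\|\psi\|_g$ for every nonzero $\psi$ with $\psi(0)=0$. Padding with zero on the left shows that the same holds on $[0,r]$ for $0<r\le g$.

Suppose that $W(r)\zeta=0$ with $\zeta\ne0$. Then $(\psi,\omega)(s)=e^{H(s-r)}(\zeta,0)$ satisfies $\psi(0)=0$, $\omega(r)=0$ and $(\omega^\top\psi)'=\kappa(|\omega|^2-|\psi|^2)$. Thus $\|\dot\psi-F\psi\|_r=\kappa\|\omega\|_r=\kappa\|\psi\|_r$, a contradiction.

For the inequality, we may assume by density that $e$ and $w$ are smooth. Since $W(r)$ is invertible, there are unique $a(t,r)$ and $\omega(t,r)$ such that

$$m(t,r):=\int_0^re^{-Hs}\begin{bmatrix}w\\ \kappa e\end{bmatrix}(t-r+s)\,ds=e^{-Hr}\begin{bmatrix}a\\0\end{bmatrix}+\begin{bmatrix}0\\ \omega\end{bmatrix}.$$

Set $f=\kappa(e(t)-a)$, $b=w(t-r)-\kappa\omega$ and $\partial=\partial_t+\partial_r$. Differentiating the integral gives

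$$\partial_rm=-Hm+\begin{bmatrix}w\\ \kappa e\end{bmatrix}(t-r),\qquad e^{Hr}\partial m=\begin{bmatrix}w\\ \kappa e\end{bmatrix}(t).$$

The upper block of the first identity reads $W(r)\partial_ra=b$. Since $e^{-Hr}$ is symplectic, the lower right block of $e^{Hr}$ is $W(r)^\top$. The lower block of the second identity therefore reads $W(r)^\top\partial\omega=f$. Hence

$$\partial_rf=-\kappa W^{-1}b,\qquad\partial b=-\kappa W^{-\top}f,\qquad\text{and so}\qquad\partial|b|^2=\partial_r|f|^2.$$

At $r=0$, we have $f=\kappa e$ and $b=w$. At $r=g$, we have $f=\kappa\mathcal R$. The functional $V(t)=\int_0^g|b(t,r)|^2dr$ thus satisfies

$$\dot V=\kappa^2|\mathcal R|^2-|b(t,g)|^2-\kappa^2|e|^2+|w|^2.$$

Integrate over $[0,T]$, using $V(0)=0\le V(T)$. ∎

**Proof of Lemma 3.** Let $0\le t<t_k-\theta_{j_0}$. Stage $k$ does not change $\tilde u$ on $[0,t+\theta_{j_0}]$. Up to time $t$, it therefore preserves the measurement, the past input and the values (2) for $j\le j_0$. By (6), it also preserves those values for $j>j_0$. By Definition 1, the predictor's signals on $[0,t]$ are unchanged.

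The same holds for every later stage. The final input agrees on $[0,t+h]$ with the input obtained after finitely many stages, so it too produces these signals on $[0,t]$. Shifting by $\theta_j$ gives the claim. ∎

**Proof of Lemma 4.** As $m$ and $\psi$ vary, the vectors $(\gamma^2\|P_i\psi\|_g^2-\|P_i\phi\|_g^2)_{i\le n}$ form a convex cone, because juxtaposing columns adds them. Suppose that this cone misses the open positive orthant. Separation gives $\mu_i\ge0$, not all zero, such that $D=(\sum\mu_iP_i)^{1/2}$ satisfies

$$\gamma\|D\psi\|_g\le\|D\phi\|_g\qquad\text{for all admissible }\psi.$$

The diagonal of $D$ is nonincreasing and $d_1>0$. If $d_k>0=d_{k+1}$, let $\phi$ be constant and equal to the $(k+1)$th coordinate vector. Then $D\phi=0$ while $\psi_k\not\equiv0$, which is impossible. Hence $D\in\mathcal D$. By the density of $C^1$ in $H^1$, we get $\gamma_n^\star(g,\sigma)\ge\gamma$, a contradiction. ∎

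**Proof of Theorem 2.** The components $x_2,\dots,x_n$ stay at zero, so we keep only first components. Rescale time so that $\gamma=2$, and put $\epsilon=\ln4$. Then $h\ge8.5(N+1)>6\epsilon(N+1)$.

Let $j_0$ minimize $\theta_j-6\epsilon j$ over $0\le j\le N+1$. Then $j_0<N$ and

$$\theta_{j_0+i}-\theta_{j_0}\ge6i\epsilon,\qquad1\le i\le N+1-j_0.$$

We apply Lemma 3 with $u_\circ=0$. At stage $k$, the signal $\tilde z^{j_0+i}$ is known on $[0,t_{k+6i})$.

We take $\tilde u_2=x$ and $\tilde u_1\in\{0,\pm1\}$, so that $\dot x=x+\tilde u_1$. The open intervals $J(\tau)=e^{-\tau}(x(\tau)-1,\,x(\tau)+1)$ are nested and decreasing. Define

$$B_k(i,m)=\big\{\tau\in[t_m,t_{m+1}):\ \tau\ge\theta_{j_0+i},\ e^{-\tau}\tilde z^{j_0+i}(\tau)\in J(t_k)\big\}.$$

We use a potential in the manner of Erdős and Selfridge (1973):

$$\Psi_k=\sum_i\ \sum_{m=k}^{k+6i-1}(3/5)^{m-k}\operatorname{meas}B_k(i,m).$$

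We have $\Psi_0=0$. Suppose that $\Psi_k\le\epsilon/2$. Then $B_k=\bigcup_iB_k(i,k)$ has measure at most $\epsilon/2$. Set $\tilde u_1=0$ on $B_k$, and let $\tilde u_1$ be a constant sign on the rest of $[t_k,t_{k+1})$. Off $B_k$, nesting gives

$$|\tilde z^j(\tau)-x(\tau)|\ge1\qquad\text{for } j>j_0 \text{ and }\tau\ge\theta_j. \tag{11}$$

Hence (6) holds for either sign.

The two signs move $e^{-\tau}x(\tau)$ in opposite directions, each by at least $e^{-t_k}(e^{-\epsilon/2}-e^{-\epsilon})=e^{-t_{k+1}}$. The two possible intervals $J(t_{k+1})$ are thus disjoint subsets of $J(t_k)$. Choose the sign that retains at most half of the weighted measure already counted. Adding the new terms $m=k+6i$, we get

$$\Psi_{k+1}\le\frac12\cdot\frac53\,\Psi_k+\epsilon\sum_{i\ge1}(3/5)^{6i-1}\le\frac{5\epsilon}{12}+\frac{\epsilon}{12}=\frac\epsilon2.$$

The construction therefore continues indefinitely, and (11) with $j=N+1$ proves the claim. ∎

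**Proof of Theorem 3, upper bound.** Let $\gamma=1$. Below, $C_1$ denotes constants that depend only on $N$ and $g$.

*Coercivity.* For $\xi\in H^1(-\infty,h)$, put $Q_j=\int_{I_j}(|\dot\xi|^2-|\xi|^2)$ and $a_j=|\xi(jg)|^2$. For $j\ge1$,

$$a_j\le\rho^2a_{j-1}+\rho Q_j,\qquad\int_{I_j}|\xi|^2\le\frac{g\,a_{j-1}}{(1-q)^2}+\frac{q\,Q_j}{1-q}. \tag{12}$$

To see this, translate $I_j$ to $(0,g]$. The function $k(s)=\cot(\frac\pi4-\frac g2+s)$ satisfies $\dot k=-1-k^2$, $k(0)=\rho$ and $k(g)=1/\rho$. Integration by parts gives

$$0\le\int_0^g|\dot\xi-k\xi|^2=Q_j+\rho a_{j-1}-a_j/\rho,$$

which is the first inequality. Wirtinger's inequality gives $\|\xi\|_g\le\sqrt{g\,a_{j-1}}+q\|\dot\xi\|_g$. By convexity, $\|\xi\|_g^2\le g\,a_{j-1}/(1-q)+q\|\dot\xi\|_g^2$, which is the second.

Multiply the first inequality in (12) by $X_j$, add the second, and sum over $j$. Using also $a_0\le Q_0+2\int_{I_0}|\xi|^2$, we obtain

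$$\int_{-\infty}^h|\xi|^2\le\sum_{j=0}^Nc_jQ_j+R_0\int_{-\infty}^0|\xi|^2.$$

Since $\ln\rho=\int_0^g\sec s\,ds\ge g$, we have $\rho^2-1\ge2g$. Thus $R_0\le1+(\rho^{2N}-1)/(1-q)^2$, and $\alpha<1$.

The quadratic part of (9) is therefore at least $(1-\alpha)\int|\xi|^2$. It is also at least $c_N\int|\dot\xi|^2-(c_0+1)\int|\xi|^2$, so it is coercive on $H^1$.

The minimizer is unique. Its point values are causal convolutions of $y$, the $z^j$ and the $v^j$ with scalar $\mathcal L_2$ kernels that do not depend on $p$. Hence (10) is a system of Volterra equations with Lipschitz nonlinearities. It has a unique solution by the method of steps, and it satisfies Definition 1. Gronwall's inequality bounds the $\mathcal L_2[0,g]$ norms of all its signals by $C_1\omega_0$. This gives (8) for $T\le g$. It also shows that $V(t)=J_t(\xi_t)$ satisfies $V(g)\ge-C_1\omega_0^2$.

*Monotonicity of $V$.* First let $y$, $z^j$ and $v^j$ be arbitrary smooth signals that vanish for negative times. Let $\mathcal J$ be the integrand of (9), and put $\nu=c_j(\dot\xi_t-v^j)$ on $I_j$, with arguments as in (9). The Euler–Lagrange conditions give $\nu\in H^1(-\infty,h)$ and $\nu(h)=0$.

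On each $I_j$, the data enter $\mathcal J$ only through $t+s$. Along the minimizer we therefore have $\partial_t\mathcal J=\frac{d}{ds}(\mathcal J-2\langle\nu,\dot\xi_t\rangle)$. Since $\dot V=\int\partial_t\mathcal J\,ds$, integration over the intervals $I_j$ gives

$$\dot V=R_0|\xi_t(0)-y(t)|^2-(\alpha+c_N)|\xi_t(h)-z^N(t)|^2+\sum_{j=0}^{N-1}\Phi_j, \tag{13}$$

where, with $\xi_t$ and $\nu$ evaluated at $jg$,

$$\Phi_j=\Big(\frac1{c_{j+1}}-\frac1{c_j}\Big)|\nu|^2-2\langle\nu,v^j(t)-v^{j+1}(t-g)\rangle+c_{j+1}|\xi_t-z^{j+1}(t-g)|^2-c_j|\xi_t-z^j(t)|^2.$$

Point values of $\xi_t$ and $\nu$ depend continuously on the signals in $\mathcal L_2$. The integrated form of (13) thus extends by density to the signals of (10).

For these signals, the second term of (13) vanishes. For $t\ge g$, the values $v^j(t)$ and $v^{j+1}(t-g)$ use the same input $u(t-h+jg)$. Put $\beta_j=c_{j+1}/c_j$ and $r=\xi_t(jg)-z^{j+1}(t-g)$. By (10),

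$$\xi_t(jg)-z^j(t)=\beta_jr,\qquad|v^j(t)-v^{j+1}(t-g)|\le(1-\beta_j)|r|.$$

Consequently,

$$\Phi_j\ge(1-\beta_j)\big(|\nu|^2/c_{j+1}-2|\nu||r|+c_{j+1}|r|^2\big)\ge0,$$

and $V$ is nondecreasing on $[g,\infty)$.

*The estimate.* Extend the state by $x(\tau)=e^\tau x(0)$ for $\tau<0$. For $T\ge g$, evaluate $J_T$ at $\xi(s)=x(T+s)$. The first line of (9) is nonpositive by the Lipschitz condition. Hence

$$-C_1\omega_0^2\le V(T)\le R_0\big(\|\eta\|_T^2+|x(0)|^2/2\big)-\alpha\|\hat x-x(\cdot+h)\|_T^2.$$

Since $R_0/\alpha=\rho^{2N}/(1-q)^2$, this proves (8). ∎

**Proof of Theorem 3, lower bound.** Let $\gamma=1$, suppose that (8) holds, and consider the bilinear model.

*The pulse.* Choose $0<\beta<\beta'<1$ and numbers $0\le g_j\le\theta_j-\theta_{j-1}$ with $g_j<\pi/2$. Define a continuous positive function $\psi$ on $\mathbb R$, with $\psi(0)=1$, as follows. On $[\theta_{j-1},\theta_{j-1}+g_j]$, it is a multiple of

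$$\sin\Big(\frac\pi4-\frac{\beta g_j}{2}+\beta(s-\theta_{j-1})\Big).$$

Elsewhere, $\dot\psi=\beta\psi$. At corners, $\dot\psi$ denotes the right derivative.

The range of angles of each arc is symmetric about $\pi/4$, so $\int\dot\psi^2=\beta^2\int\psi^2$ on every gap $[\theta_{j-1},\theta_j]$. The Cauchy–Schwarz inequality then gives $\psi(h)^2\le2\beta\int_{-\infty}^h\psi^2$. Hence

$$\frac{\int_{-\infty}^h\psi^2}{\int_{-\infty}^0\psi^2}\ge\psi(h)^2\ge\prod_{j=1}^N\tan^2\Big(\frac\pi4+\frac{\beta g_j}{2}\Big). \tag{14}$$

We shall show that $\Gamma^2$ is at least the left side of (14). This proves the theorem on letting $\beta\to1$. Indeed, if some gap is at least $\pi/2$, as happens when $q\ge1$, the product can be made arbitrarily large. Otherwise, take $g_j=\theta_j-\theta_{j-1}$. The convexity of $\ln\tan(\frac\pi4+\frac s2)$ on $[0,\pi/2)$ bounds the limiting product below by $\rho^{2N}$.

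*The nominal trajectory.* From now on, gaps of length zero are omitted. Fix $T\ge h$, and let $t_l=l\epsilon$ range over $-h<t_l\le T+h$. We shall choose distinct coordinate vectors $e_l\in\mathbb R^p$.

For $\tau\in[0,T+h]$, let $S_j(\tau)$ project onto the span of the $e_l$ with $\theta_{j-1}\le\tau-t_l<\theta_j$. Define

$$\bar x(\tau)=\sum_l\psi(\tau-t_l)e_l,\qquad a_j=S_j\bar x,\qquad w_j=S_j\dot{\bar x},\qquad\Delta_j=\frac{w_ja_j^\top}{|a_j|^2}-\beta S_j.$$

Fix $\epsilon$, independently of $T$ and $p$, smaller than every gap and so small that the Riemann sums give $|w_j|\le\beta'|a_j|$. Then $\dot{\bar x}=(\beta I+\sum_j\Delta_j)\bar x$. This matrix is block diagonal with norm at most $\beta'$, and it remains so if some of the $\Delta_j$ are dropped. Also, $\Delta_j=\Delta_jS_j$ and $\|\Delta_j\|\le2$.

*Hiding the pulses.* Let $\Pi_j(\tau)$ project onto the span of $\tilde z^j(\tau),\dots,\tilde z^N(\tau)$, and put $\delta=(1-\beta')/(2N)$. Start from $y=0$ and $\tilde u=\beta I$. For each index $k$ in increasing order, choose $e_k$ as described below and make two changes.

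1. Add $\psi(t-t_k)e_k$ to $y(t)$ for $t\ge t_k$.
2. For each $j$ and each $\tau\in[0,T+h]$ with $t_k\le\tau-\theta_{j-1}<t_{k+1}$, add $\Delta_j(I-\Pi_j)$ to $\tilde u(\tau)$, provided that $\|S_j\Pi_j\|\le\delta$.

The matrices added involve only vectors $e_l$ with $l\le k$. At every stage $\|\tilde u\|\le\beta'+2N\delta=1$, so the input is admissible.

Stage $k$ does not alter the predictor's signals before time $t_k$. Indeed, the measurement and the past input are unchanged before that time. If copy $i$ reaches, before time $t_k$, a time $\tau$ modified through $\Delta_j$, then $\theta_i>\theta_{j-1}$. Thus $i\ge j$, and the added matrix annihilates $\tilde z^i(\tau)$. Definition 1 now applies.

When $e_k$ is chosen, the final values of $\hat x$ on $[0,t_k)$ and of $\Pi_j$ on $[0,t_k+\theta_j)$ are therefore known. Each $\Pi_j$ has rank at most $N$. Inequality (8), applied with $x\equiv0$ and $\eta=y$, bounds $\|\hat x\|_{T+h}$ independently of $p$. Averaging over the unused coordinate vectors, we can choose $e_k$ so that

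$$\int_{[0,t_k)}\langle\hat x,e_k\rangle^2dt+\sum_j\int_{[0,t_k+\theta_j)}|\Pi_je_k|^2d\tau=O(1/p), \tag{15}$$

for fixed $T$.

*Passing to the limit.* Take $x(0)=\bar x(0)$ and $\eta=y-x$, and let $p\to\infty$. By (15), $\|S_j\Pi_j\|\to0$ in $\mathcal L_2[0,T+h]$. The final input differs from $\beta I+\sum_j\Delta_j$ by at most $(2/\delta)\sum_j\|S_j\Pi_j\|$. Gronwall's inequality gives $x-\bar x\to0$ uniformly on $[0,T+h]$.

In the limit, the noise at time $t$ consists of the pulses with $t_l>t$. By (15), the prediction has no component along $e_l$ before time $t_l$. Therefore

$$\lim_{p\to\infty}\|\eta\|_T^2=\int_0^T\sum_{t_l>t}\psi(t-t_l)^2dt\le\frac T\epsilon\int_{-\infty}^0\psi^2+O(1),$$

$$\liminf_{p\to\infty}\|\hat x-x(\cdot+h)\|_T^2\ge\sum_{0<t_l\le T}\int_{h-t_l}^h\psi^2\ge\frac T\epsilon\int_{-\infty}^h\psi^2-O(1).$$

The $O(1)$ terms and the limit of $\omega_0$ are bounded independently of $T$, because $\psi$ decays exponentially at $-\infty$. Divide (8) by $\sqrt T$ and let $T\to\infty$ to conclude. ∎

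**Proof of Corollary 1.** With $s=\gamma h/N<\pi/2$, we have $\ln\rho=\int_0^s\sec r\,dr\ge s+s^3/6$. Theorem 3 thus forces $(\gamma h)^3/(6N^2)\le\ln b$.

Conversely, fix $\varepsilon>0$ and take $N=\lceil(1+\varepsilon)(\gamma h)^{3/2}/\sqrt{6\ln b}\,\rceil$. Then $q\to0$ and $Ns^5\to0$ as $\gamma h\to\infty$. Since $\ln\rho=s+s^3/6+O(s^5)$,

$$\ln\frac{\rho^N}{1-q}=\gamma h+\frac{\ln b}{(1+\varepsilon)^2}+o(1),$$

which is eventually less than $\gamma h+\ln b$. ∎
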